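# Prosumer Equilibria in Periodic Double Auctions: A Counterexample and a Short Proof of a Restricted Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a periodic double auction in which prosumers buy and sell over $H$ rounds against a known wholesale supply curve. The main theorem of Manvi, Chandlekar and Subramanian [2024] asserts that a certain policy is a Markov perfect Nash equilibrium (MPNE) for every uniform clearing rule. That theorem cannot be proved at full strength: it fails in a two-player, two-round game under every such rule. We give a corrected policy and a short proof of a restricted theorem, keeping the original assumptions of adequate supply, a minimum trading unit and a large balancing price. The corrected policy is an exact MPNE for every rule and horizon if players only buy. If they also sell, it is an MPNE up to an arbitrarily small error, provided that $H\le 2$ or the price is the last cleared ask. The error vanishes if prosumers win price ties against wholesale sellers. Two examples show that no deterministic policy can in general avoid either the error or the restriction on the rule.

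## 1 Introduction

Energy is commonly traded through double auctions, in which buyers submit bids, sellers submit asks and an operator sets a price. A periodic double auction (PDA) repeats this process several times before delivery. A prosumer, who can both buy and sell, must therefore decide how to spread her trades over the rounds.

Manvi, Chandlekar and Subramanian [2024], henceforth MCS, model a PDA as a Markov game with complete information. Their Theorem 1 claims that an explicit policy $\pi_*$ is an MPNE when wholesale supply is adequate. Their argument sorts deviations into 25 types and uses backward induction.

Our aim was a simpler proof of this theorem. The theorem is false as stated, so we prove a corrected and restricted version. The new proof asks one question about a deviation: are all the opponents fully served in the current round? If not, the cheap supply is gone. If so, the deviator is left as the only buyer, and a simple minimization bounds her cost.

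Our contributions, all under the standing assumptions of Section 4, are the following.

1. We refute the original theorem for every clearing rule (Proposition 1).
2. We give a corrected policy (Theorem 1). It is an exact MPNE if nobody has anything to sell. Otherwise it is an MPNE up to an arbitrarily small error, provided that $H\le2$ or the price is the last cleared ask. In those cases it is exact if ties favor prosumers.
3. We prove the original claim about $\pi_*$ in two special cases (Proposition 2). One is the last round, with net buyers and away from breakpoints of the supply curve. The other is a market with no selling, distinct ask prices and enough rounds.
4. We show that changing the policy cannot restore the full claim. With three rounds, an exact deterministic MPNE can fail to exist under the original tie rule. Under average pricing, even an approximate one can fail to exist (Propositions 3 and 4).

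## 2 Related Work

The model, the bound on the balancing price and the idea of selling just below the marginal wholesale price are due to MCS. Their work extends that of Manvi and Subramanian [2023] on buyers under average pricing. We know of no other proof or correction of their theorem.

Equilibria in which one player sets the price and takes the residual quantity are familiar from one-shot electricity auctions [von der Fehr and Harbord, 1993; Fabra et al., 2006]. Yoon [2024] selects that player, in a one-shot auction, as the bidder with the lowest threshold bid. Our choice of price setter is a multi-round relative of that idea.

A lone buyer who climbs the supply curve in stages mirrors the durable-goods monopolist of Bagnoli et al. [1989]. Our non-existence examples use two known phenomena: the dependence of existence on tie-breaking [Simon and Zame, 1990], and profitable round-trip trades [Huberman and Stanzl, 2004]. Our proofs invoke none of these results.

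## 3 Market Clearing Mechanism

An order is a pair (price, quantity) with price in $[0,p_{\max}]$. Quantities, including cleared ones, are whole multiples of the market's minimum unit, which we take to be $1$. The asks in a round are the wholesale asks together with the prosumers' sell bids. We use the following properties of the mechanism of MCS.

**Definition 1.** A *uniform clearing rule* satisfies these conditions.

- **(C1)** Bids clear in decreasing order of price and asks in increasing order, with equal volume on the two sides.
- **(C2)** If a bid is not fully cleared, then every ask at or below its price is fully cleared.
- **(C3)** All trades take place at one price, which lies between the last cleared ask and the last cleared bid.

The *$\theta$-double auction* puts weight $\theta$ on the last cleared bid and $1-\theta$ on the last cleared ask. We call $\theta=0$ the *last-ask rule* and $\theta=1/2$ *average pricing*.

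Among orders with equal prices, MCS clear the larger first; we call this *size priority*. Under *prosumer priority*, sell bids precede wholesale asks of the same price. Unless a tie rule is named, it is arbitrary.

## 4 The Markov Game Structure

A state lists the unsold wholesale asks and, for each player $b$, her outstanding demand $d_b$ and supply $s_b$. In each round she may bid for at most $d_b$ units and offer at most $s_b$ units. Purchases reduce $d_b$, sales reduce $s_b$, and unsold wholesale asks carry over.

After round $H$, unmet demand costs $\Upsilon$ per unit and leftover supply is worthless. The cost $V_b$ from a given state onward is payments minus receipts, including this final charge.

**Definition 2.** A deterministic Markov joint policy is a *$\delta$-MPNE* if, at every state and round, no player can lower her cost by more than $\delta$ by changing her own policy. An *MPNE* is a $0$-MPNE.

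Write $D=\sum_b d_b$, $S=\sum_b s_b$ and $n=D-S$. In round $h$, let $r=H-h+1$ be the number of rounds left.

**Standing assumptions.** As in MCS, we assume the following.

- Supply is *adequate*: the wholesale asks total at least $D$. Trading preserves this property.
- $\Upsilon>(Q_{\max}+1)p_{\max}$, where $Q_{\max}$ bounds every $d_b$. This is the bound in the proof of their Lemma 4.

A player's buy and sell bids may clear in the same round. MCS forbid this only when hers are the only asks, which adequacy excludes while demand remains.

MCS also take the demands to be distinct, the supplies to be distinct, and $d_b>s_b$. Trading does not preserve these conditions, and Theorem 1 does not need them. Propositions 1, 3 and 4 start from states that satisfy them.

**The marginal price.** Let $P(1)\le P(2)\le\cdots$ be the prices of the individual wholesale units, numbered in order of sale. Put
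$$\bar p=P(n)\ \text{ if } n>0,\qquad \bar p=0\ \text{ otherwise}.$$
A trade between prosumers lowers $D$ and $S$ equally, so $n$ falls by exactly the number of wholesale units sold. Hence, along any play,
$$\bar p\text{ is constant until wholesale unit }n\text{ is sold, and is }0\text{ afterwards}.\tag{1}$$
If $\bar p=0$, it stays $0$.

We work with the shifted cost $W_b=V_b+\bar p\,s_b$. The shift depends only on the state from which cost is measured.

## 5 Equilibria of the Markov Game

### 5.1 The original policy

Let $(p_1,q_1),(p_2,q_2),\dots$ be the sorted wholesale asks, and let $\iota(x)$ be the least $i$ with $q_1+\dots+q_i>x$. We number the players with positive demand in decreasing order of demand. MCS set
$$u=\iota(n),\qquad v^b=\iota(n-d_b),\qquad v^0=u-r+1,\qquad z=\max\{v^1,v^0\}.$$
Let $\phi$ be the last of these players with $v^b\le v^0$, or player 1 if there is none.

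Under $\pi_*$, player $\phi$ bids $p_z$ and the others bid $p_{\max}$, each for her whole demand. Each player offers her whole supply, at $p_u$ if $s_b>q_u$ and at $p_u-\epsilon$ otherwise, for a small $\epsilon>0$.

**Proposition 1.** *There is a two-player game with $H=2$ in which $\pi_*$ is not an MPNE for any uniform clearing rule, any $\Upsilon$ or any $\epsilon\in(0,1)$.*

*Proof.* Take wholesale asks $(1,6),(2,1),(3,10)$, and let $(d_1,s_1)=(9,1)$ and $(d_2,s_2)=(1,0)$. Then $n=9$, $u=3$, $v^0=2$, $v^1=1$ and $v^2=3$. So $z=2$ and $\phi=1$.

Under $\pi_*$, player 1 first bids $2$. Seven units clear, and the last ask and last bid both equal $2$. She buys six units at price $2$. In round 2 her net purchase is two units, at a price of at least $3$. Her cost is at least $18$.

If she first bids $1$ instead, six units clear at price $1$ and she gets five. In round 2 she bids $3$ for four units and offers her own unit at $3-\epsilon$. Her net purchase is three units at price $3$. Her cost is $5+9=14$. ∎

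**Remark 1.** The original argument fails at lower-priced buy deviations. It observes that postponed units cost more later, but omits the saving on the units still bought now.

**Remark 2.** The other conditions in Lemma 4 of MCS do not exclude the example. Prices rise along both plays, which is the monotonicity that their proof uses (the lemma prints the inequality reversed). If their constant supply curve is read as being replenished each round, then $\pi_*$ costs player 1 at least $14$, whereas bidding $1$ twice achieves $8$.

### 5.2 A corrected policy

Suppose $\bar p>0$. Put $c(i)=\min\{P(i),\bar p\}$ for $1\le i\le D$, and $c(0)=0$. Note that $c(i)=\bar p$ for $i\ge n$.

A *plan* for player $b$ is an integer sequence $D-d_b=x_0\le x_1\le\dots\le x_r=D$. It describes letting the others take the cheapest units and buying the rest in $r$ blocks. Define
$$M_b=\min_{\text{plans}}\ \sum_{j=1}^r c(x_j)\,(x_j-x_{j-1}).$$
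For $d_b>0$, choose an optimal plan with $x_1$ as large as possible. Then $x_1>x_0$, because leading empty blocks can be moved to the end. Call $\tau_b=c(x_1)$ the *opening price* of $b$. Since $c$ is nondecreasing,
$$\tau_b\,d_b\le M_b\le\bar p\,d_b.\tag{2}$$
Let $\psi$ be the first player with the lowest opening price, and put $\tau=\tau_\psi$.

Call $\epsilon>0$ *admissible* if it is smaller than every positive difference among $0$ and the initial wholesale prices. The value $\epsilon=0$ is admissible under prosumer priority, or if nobody has supply. In each case, sell bids at $\bar p-\epsilon$ rank behind the wholesale units cheaper than $\bar p$ and ahead of the other wholesale units.

**The policy $\pi_\circ$.** Fix an admissible $\epsilon$. Every player bids for her whole demand and offers her whole supply.

- If $\bar p>0$, player $\psi$ bids $\tau$, the others bid $\bar p$, and all sell bids are priced at $\bar p-\epsilon$.
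- If $\bar p=0$, all buy and sell bids are priced at $0$.

The first lemma gives the value of this policy.

**Lemma 1.** *If $\bar p>0$ and everyone follows $\pi_\circ$, then $W_\psi=M_\psi$, and $W_b=\tau d_b$ for $b\ne\psi$.*

*Proof.* We use induction on $r$. Suppose $\tau=\bar p$, as is always the case when $r=1$. Then everyone bids $\bar p$, and the $D$ units demanded are met by the $S$ prosumer units and the first $n$ wholesale units. The price is $\bar p$, so $W_b=\bar p\,d_b$ for all $b$. Also $M_\psi=\bar p\,d_\psi$ by (2).

Suppose $\tau<\bar p$, and let $(x_j)$ be the chosen plan of $\psi$. Then $x_1<n$. Moreover $c(x_1+1)>\tau$, since otherwise unit $x_1+1$ could join the first block at no extra cost. So exactly $x_1$ units are offered at or below $\tau$. The other players receive their $x_0$ units, $\psi$ receives $x_1-x_0>0$ units, and the price is $\tau$.

In the next state $\bar p$ is unchanged and $\psi$ is the only buyer. The rest of her plan is optimal there, so the induction hypothesis completes the proof. ∎

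**Equilibrium analysis.** One bound covers all deviations. It applies to player $b$ when at least one of the following holds:
$$s_b=0;\qquad\text{the rule is the last-ask rule};\qquad r\le2.\tag{R}$$

**Lemma 2.** *Assume (R) and $\bar p>0$, and let $t\le\bar p$ be the price of an unsold wholesale ask. Suppose that in the current round each opponent of $b$ bids for her whole demand at a price of at least $t$. Suppose also that either the opponents follow $\pi_\circ$ throughout, or $S=0$. Then, however $b$ plays,*
$$W_b\ge\min\{t\,d_b,\ M_b\}-\epsilon\,d_b,$$
*where $\epsilon$ may be replaced by $0$ if $S=0$.*

*Proof.* Write $d=d_b$, $s=s_b$ and $m=D-d$. Number the remaining rounds $1,\dots,r$, and let $\lambda$ be the price in round 1 (zero if nothing trades). Call a unit *outside* if its seller is not $b$. We use two facts.

- **(F1)** Each outside unit keeps its ask price until it is sold. The $i$-th outside unit sold has an ask of at least $c(i)-\epsilon$.
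- **(F2)** In a round in which $b$ is a net seller, the price is at most $\bar p$.

Both are immediate if $S=0$, with $\epsilon=0$. Otherwise they follow from (1). For (F1), the opponents' sell bids rank ahead of wholesale unit $n$, so they have all cleared by the time $\bar p$ changes. For (F2), some opponent buys in that round, and no opponent ever bids above $\bar p$.

By (F2), net sales earn $b$ at most $\bar p s$ in total. If she leaves any demand unmet, then $W_b\ge\Upsilon\ge td$. So assume that she meets her demand.

*Case 1: some opponent is not fully served in round 1.* By (C2), all asks priced at most $t$ clear in that round. Hence $\lambda\ge t$, and by (F1) every later net purchase by $b$ is also at a price of at least $t$.

Let $A$ be her total net purchase over the rounds in which she is a net buyer, and $B$ her total net sale over the other rounds. Then $A-B\ge d-s$ and $B\le s$, so
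$$W_b\ge tA-\bar pB+\bar ps=t(A-B+s)+(\bar p-t)(s-B)\ge td.$$

*Case 2: every opponent is fully served in round 1.* Let $y_j$ be the number of outside units sold in the first $j$ rounds, with $y_0=0$. Exactly $D$ units trade in all, so $0\le D-y_r\le s$. Let $\mu(i)$ be the clearing price at which the $i$-th outside unit is sold, and put $\mu(i)=\bar p$ for $y_r<i\le D$.

The opponents pay $m\lambda$ for their purchases. The rest of the outside sellers' revenue is the net payment of $b$. Hence
$$W_b\ \ge\ \sum_{i=1}^{D}\mu(i)-m\lambda\ =\ \sum_{i\le m}\bigl(\mu(i)-\lambda\bigr)+\sum_{i>m}\mu(i).\tag{3}$$
At least $D-S=n$ wholesale units are sold, so the last outside unit sold has an ask of at least $\bar p$. Therefore
$$\mu(i)\ge\bar p\qquad\text{for } i>y_{r-1}.\tag{4}$$

We first show that $\mu(i)\ge\lambda$ for $i\le m$. Equality holds for $i\le y_1$, so suppose $y_1<i\le m$. Then $b$ is a net seller in round 1, so $s>0$ and $\lambda\le\bar p$. If $r\le2$ or $i>y_r$, then (4) gives the claim. Otherwise (R) says that the rule is the last-ask rule. Unit $i$ was unsold in round 1, so its ask is at least $\lambda$, and again $\mu(i)\ge\lambda$.

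For the last sum in (3), consider the plan with $x_j=\max\{y_j,m\}$ for $j<r$ and $x_r=D$. A unit $i$ in block $j<r$ is sold in the same round as unit $y_j=x_j$, so $\mu(i)\ge c(x_j)-\epsilon$ by (F1). A unit in block $r$ has $\mu(i)\ge\bar p=c(x_r)$ by (4). Summing over these $d$ units gives $W_b\ge M_b-\epsilon d$. ∎

**Theorem 1.** *Under the standing assumptions, let $\epsilon$ be admissible. At every state and round, a player $b$ for whom (R) holds gains at most $\epsilon d_b$ by deviating from $\pi_\circ$. In particular:*

1. *If nobody has supply, then $\pi_\circ$ is an MPNE for every uniform clearing rule and every $H$.*
2. *If $H\le2$, or the rule is the last-ask rule, then $\pi_\circ$ is an $\epsilon Q_{\max}$-MPNE. If in addition ties follow prosumer priority, then $\epsilon=0$ gives an MPNE.*

*Proof.* If $\bar p=0$, at least $D$ units are offered at price $0$, so every player's cost is $0$. The opponents never bid above $0$, so no deviation has negative cost.

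Let $\bar p>0$. For $b=\psi$, apply Lemma 2 with $t=\bar p$; by (2), the minimum there is $M_\psi$. For $b\ne\psi$, apply it with $t=\tau$; the minimum is $\tau d_b$, because $\tau d_b\le\tau_bd_b\le M_b$ when $d_b>0$. In both cases the minimum is the value given by Lemma 1. Statement 1 is the case $s_b=0$ for all $b$, with $\epsilon=0$. ∎

### 5.3 Multiple bids

Lemma 2 places no condition on the number of orders that $b$ submits or on how she chooses them. Theorem 1 therefore also covers deviations that use multiple bids, history or randomization.

### 5.4 Where the original policy is an equilibrium

**Proposition 2.** *Suppose that $\bar p>0$ and $u$ is defined. Under any uniform clearing rule with size priority, no player gains by deviating from $\pi_*$ at a state where either*

1. *$r=1$, $d_b\ge s_b$ for all $b$, and $n\ne q_1+\dots+q_{u-1}$; or*
2. *$S=0$, the wholesale prices are distinct, and $r\ge u-v^1+1$.*

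*Proof of statement 1.* Here $p_z=p_u=\bar p$. The sell bids and the first $u-1$ asks precede ask $u$, and they total less than $D$. So they clear along with part of ask $u$, and $b$ pays $\bar p(d_b-s_b)$.

A deviation that leaves demand unmet costs at least $\Upsilon-p_{\max}s_b\ge\bar p(d_b-s_b)$. Any other deviation makes a net purchase of at least $d_b-s_b\ge0$. Its price is at least $\bar p$, because wholesale unit $n$ is sold: either all $D$ units trade, or (C2) applies to an opponent's bid.

*Proof of statement 2.* Here $z=v^1=v^\phi$. The other players are served at once, at price $p_z$. Player $\phi$ then takes one ask per round, and the condition on $r$ persists until her demand is met.

Thus $\phi$ pays $c(i)$ for each unit $i>D-d_\phi$, so $W_\phi\le M_\phi\le\bar p\,d_\phi$. For $b\ne\phi$ we have $W_b=p_zd_b\le M_b$, because $c(i)\ge p_z$ for $i>D-d_1$. Now apply Lemma 2, with $t=\bar p$ for $\phi$ and $t=p_z$ for the others. ∎

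## 6 Limits of Any Correction

We first show that the error in Theorem 1 cannot in general be removed under the original tie rule.

**Proposition 3.** *There is a two-player game with $H=3$ that has no MPNE under any uniform clearing rule with size priority.*

*Proof.* Take one wholesale ask $(1,10)$, and let $(d_1,s_1)=(2,0)$ and $(d_2,s_2)=(3,1)$. Let $\sigma_2$ be the state after a first round in which player 2 buys three wholesale units and nothing else trades. Let $\sigma_1$ be the state after player 1 then buys one wholesale unit. In both states, the wholesale ask precedes a sell bid priced at $1$.

Suppose an MPNE exists. From these states player 1 meets her demand in equilibrium, since she can do so for at most $2<\Upsilon$.

Consider the last round. At $\sigma_2$, player 1 needs a wholesale unit, so she bids at least $1$. At $\sigma_1$, player 2 offers her unit below $1$. Otherwise she would sell nothing while player 1 bid at least $1$, and an offer at $1/2$ would be better. Player 1 can match that offer, so her cost at $\sigma_1$ is below $1$.

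Now consider $\sigma_2$ with two rounds left. If player 2 offers at $a<1$, player 1 can buy one unit at $a$ and the other at $1$. If not, she can buy one wholesale unit at $1$ and move to $\sigma_1$. Either way $V_1<2$. The wholesale seller receives at least $1$, so player 2 earns some $R<1$.

Let player 2 instead offer at a price $a\in(R,1)$ in both rounds. Hers is the cheapest ask. So either she sells at once, or nothing trades and she sells at $\sigma_2$ in the last round. She earns at least $a>R$, a contradiction. ∎

The next result shows that the last-ask rule is the only $\theta$-double auction for which statement 2 of Theorem 1 can hold at all horizons, whatever the policy.

**Proposition 4.** *Let $0<\theta\le1$ and $K=\lceil1/\theta\rceil$. There is a two-player $\theta$-double auction with $H=3$ that, under any tie rule, has no $\delta$-MPNE with $\delta<\theta/(2K+2)$. For average pricing this bound is $1/12$.*

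*Proof.* Take wholesale asks $(1,K)$ and $(2,3)$, and let $(d_1,s_1)=(K+1,1)$ and $(d_2,s_2)=(1,0)$. Call the $K$ units priced at $1$ *cheap*, and put $\eta=1/(K+1)$. Let $V_1,V_2$ be the costs in a $\delta$-MPNE.

*Upper bound on $V_1$.* Suppose player 2 first bids at most $1+\eta$, or does not bid. Player 1 can bid just above $1+\eta$ for the cheap units, and trade with herself at no net cost in round 2. Her cost approaches $K(1+\theta\eta)\le K+1-\theta\eta$.

Suppose instead that player 2 bids more than $1+\eta$. Player 1 can sell to her by offering just below $1$, then buy the cheap units at $1$ and a last unit at $2$. In the limit this costs at most $K+2-(1+\theta\eta)$. In both cases,
$$V_1\le K+1-\theta\eta+\delta.\tag{5}$$

*Lower bound on $V_1$.* At least $K+1$ units are bought wholesale or at the balancing price. So $V_1+V_2\ge K+2$. If the cheap units all sell at a price $\lambda$, then $V_1+V_2\ge K\lambda+2$.

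Fix the first action of player 1. If a bid of $1$ by player 2 would clear against it, then $V_2\le1+\delta$, and so $V_1\ge K+1-\delta$.

Otherwise, by (C2), player 1 bids a price $w\ge1$ for enough units to exhaust all asks priced at most $1$. The cheap units therefore all sell in round 1, at some $\lambda\ge1$. There are two possibilities.

- Player 2 is served in round 1. Then $V_2=\lambda$, so $V_1\ge(K-1)\lambda+2\ge K+1$.
- Player 2 is not served in round 1. Then $\lambda\ge1+\theta(w-1)$, so $K\lambda\ge K+w-1$. She could bid just above $w$, or bid $2$ if $w\ge2$, so $V_2\le w+\delta$. Hence $V_1\ge K+1-\delta$.

Thus $V_1\ge K+1-\delta$ in every case. With (5), this gives $2\delta\ge\theta\eta$. ∎

## 7 Conclusion

The equilibrium theorem of MCS is false as stated, and no deterministic policy satisfies it for all rules and horizons. A restricted version holds when the price is set by the player whose optimal purchasing plan opens lowest. It is exact for pure buyers. For prosumers it holds up to an arbitrarily small error, under the last-ask rule or with at most two rounds. We have not treated inadequate supply or equilibria in randomized policies.
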